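\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{One Good at a Time: Competitive Allocations\\ for Single Minded Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei, Lv and Mehta proved that single minded agents always admit a \emph{competitive allocation from equal incomes} (CAEI) for divisible goods, and for a cake when the demands are finite unions of intervals. For discrete goods, where each agent wants at most one copy of each item, they characterized the instances that admit one. In each model they also showed that a solution can be found in polynomial time, using a different argument each time.

We derive all three results from one elementary lemma. Visit each good once, and raise its price until it is no longer over-demanded by the agents whose demands cost less than their budget. At the end the whole supply costs less than the agents own together, and this slack suffices to complete the allocation. The proof uses no equilibrium existence theorem and no convex or linear programming, and on rational input it produces an exact rational solution.
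\end{abstract}

\section{Introduction}

A classical way to divide resources fairly is to hand out equal amounts of artificial money and look for prices that clear the market. The outcome is the competitive equilibrium from equal incomes, or CEEI~\cite{Foley67,Varian74}. Its standard theory assumes continuous preferences. A job that runs only if it receives enough processors and enough memory does not fit this assumption: its owner is \emph{single minded}, wanting one bundle and having no use for a part of it.

Br\^anzei, Lv and Mehta~\cite{BLM16} studied such agents under a relaxation of CEEI, called CAEI, in which money may remain unspent. Their main result settles existence and computation in three models. For divisible goods, they pass to a Fisher market with Leontief utilities, and rely on the existence of its equilibrium and on its computation by convex programming~\cite{CV04}. For cake cutting, they reduce to a theorem of Br\^anzei, Hosseini and Miltersen~\cite{BHM15} on indivisible goods. For discrete goods, they give an algorithm that sorts the agents by demand size and allocates items while pricing them, and they verify it by cases.

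We know of no later proof of these results. In related work, Devanur et al.~\cite{DGMVY} study markets with covering constraints, under conditions ensuring that all agents can be served together. Inamdar, Jain and Pandey~\cite{IJP26} construct envy-free allocations of discrete goods for Leontief agents who each want at least two goods, without supporting prices.

\subsection{Our Contribution}

We give a short, self-contained proof of the existence and computation theorems of~\cite{BLM16} in all three models (Theorems 1, 4 and 8 of the arXiv version). The observation behind it is that a single minded agent only checks whether one number, the cost of its demand, exceeds its budget. Raising a price therefore never creates demand for another good, and each good needs to be visited only once. Lemma~\ref{lem:sweep} analyzes this pass over the goods. In each model it then remains to raise prices a little, serve the agents who can afford their demands, and hand out the leftovers. As in~\cite{BLM16}, the solutions for divisible goods and cake cutting also exhaust every budget. We do not treat the results of that paper on social welfare.

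Several ingredients are borrowed. Raising the prices of over-demanded goods is the principle of ascending auctions~\cite{DGS86}. The two quantities compared in Lemma~\ref{lem:sweep} differ, up to a constant, by Ausubel's Lyapunov function~\cite{Ausubel06} for bidders who value their bundles at $1$. The closest precedent is the algorithm of~\cite{BLM16} for discrete goods, from which we take the scan for over-demanded items, the two price levels $1$ and $\epsilon$, and the use of one agent to absorb the cheap leftovers. Cutting a cake at the endpoints of the demands is also standard~\cite{CLPP11,BLM16}. What we add is a scan that separates pricing from allocation and works for fractional demands, together with the inequality that lets it replace the Fisher market.

\section{Background}

Let $N=\{1,\ldots,n\}$ be a nonempty set of agents, each with a budget of $1$. Agent $i$ has a \emph{demand}, and values a bundle at $1$ if it contains this demand and at $0$ otherwise. Prices are nonnegative and additive. An allocation together with prices is a \emph{CAEI} if:
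\begin{itemize}
\item the entire supply is allocated;
\item no agent's bundle costs more than $1$;
\item every agent whose demand costs at most $1$ receives a bundle containing it.
\end{itemize}
For these valuations, the last condition says exactly that no agent can afford a better bundle than its own. A CAEI in which every bundle costs exactly $1$ is a \emph{CEEI}.

Inequalities between vectors are coordinatewise. In statements about running time, the input numbers are rational and written in binary.

\section{Multiple Divisible Goods}

There are $m\ge1$ goods, with one unit of each, and agent $i$ demands a vector $v_i\in[0,1]^m$. At prices $p$, a bundle $z$ costs $p\cdot z$.

We describe the pricing procedure for an arbitrary vector $Q=(Q_1,\ldots,Q_m)$ of positive integer supplies, so that it also covers discrete goods. Call agent $i$ \emph{active} at prices $p$ if $p\cdot v_i<1$; note that the inequality is strict.

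\begin{quote}
\textsc{Sweep}. Start with $p=0$. For $j=1,\ldots,m$ in turn, raise $p_j$ continuously for as long as
\[
\sum_{i\text{ active}} v_{i,j}>Q_j .
\]
\end{quote}

\begin{lemma}\label{lem:sweep}
\textsc{Sweep} terminates, and its final prices $p$ and final set $S$ of active agents satisfy:
\begin{enumerate}
\item[(a)] $\sum_{i\in S}v_i\le Q$;
\item[(b)] $p\cdot Q\le\sum_{i\in N}\min\{1,p\cdot v_i\}$ and $p\cdot Q<n$;
\item[(c)] if every $v_{i,j}$ is $0$ or $1$, then so is every $p_j$.
\end{enumerate}
On rational input, $p$ can be computed exactly in polynomial time.
\end{lemma}

\begin{proof}
In round $j$, an active agent $i$ with $v_{i,j}>0$ becomes inactive when $p_j$ reaches the threshold
\[
t_i=\frac{1-\sum_{k<j}p_kv_{i,k}}{v_{i,j}} .
\]
Once all thresholds are reached, no active agent wants good $j$. So the round ends, either at $p_j=0$ or at one of the thresholds.

(a) The inequality holds in coordinate $j$ at the end of round $j$, and later rounds only shrink the active set.

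(b) Let $C(p)=\sum_{i\in N}\min\{1,p\cdot v_i\}$. Both $C(p)$ and $p\cdot Q$ start at $0$. While $p_j$ rises, $C(p)$ grows at rate $\sum_{i\text{ active}}v_{i,j}$, which exceeds the rate $Q_j$ of $p\cdot Q$. Hence either no price rises and $p\cdot Q=C(p)=0<n$, or $p\cdot Q<C(p)\le n$.

(c) By induction, at the start of round $j$ the demand of an active agent has an integer cost below $1$, that is, cost $0$. So all thresholds equal $1$.

To implement a round, test $0$ and the at most $n$ thresholds in increasing order. If $L$ is a common denominator of the $v_{i,j}$, then $t_i\le L$, and each round multiplies a common denominator of the prices by at most one integer $Lv_{i,j}\le L$. Thus the prices have $O(m\log(2L))$ bits, which is polynomial in the input size.
\end{proof}

By (b), the agents have money to spare. We spread this surplus evenly over the prices, which puts the demand of every inactive agent out of reach.

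\begin{theorem}\label{thm:divisible}
Every instance with single minded agents and divisible goods has a CAEI, and in fact a CEEI. For rational demands, one can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sweep} with $Q=(1,\ldots,1)$, and set
\[
\pi_j=p_j+\frac{n-p\cdot Q}{m}\qquad(j=1,\ldots,m).
\]
Then $\pi\cdot Q=n$, and $\pi_j>p_j$ for all $j$ by (b). An agent $i\notin S$ has $p\cdot v_i\ge1$, so $v_i\ne0$ and $\pi\cdot v_i>1$. Thus only agents in $S$ can afford their demands at prices $\pi$.

Let $y_i=v_i$ if $\pi\cdot v_i\le1$, and $y_i=0$ otherwise. The leftover goods $r=Q-\sum_i y_i$ are nonnegative by (a). The leftover budgets $b_i=1-\pi\cdot y_i$ are nonnegative too, and
\[
\sum_{i\in N}b_i=n-\pi\cdot(Q-r)=\pi\cdot r .
\]
If $r=0$, then every $b_i$ is $0$ and $(y,\pi)$ is a CEEI. Otherwise $\pi\cdot r>0$, and we share out $r$ in proportion to the leftover budgets:
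\[
x_i=y_i+\frac{b_i}{\pi\cdot r}\,r .
\]
The bundles $x_i$ sum to $Q$, each costs $\pi\cdot y_i+b_i=1$, and $x_i\ge v_i$ whenever $\pi\cdot v_i\le1$. So $(x,\pi)$ is a CEEI, and the formulas above compute it from $p$ in polynomial time.
\end{proof}

We illustrate the construction on an instance from the literature on irrational equilibria (see~\cite{Eaves76,CV04}).

\begin{example}
Let $v_1=(1,\frac12)$, $v_2=(\frac12,1)$ and $v_3=(\frac14,\frac15)$. The associated Leontief market clears at the irrational prices $(3\sqrt3-3,\,6-3\sqrt3)$. \textsc{Sweep} instead raises $p_1$ to $1$, where agent $1$ becomes inactive, and then $p_2$ to $\frac12$, where agent $2$ does. Hence $\pi=(\frac74,\frac54)$. Agent $3$ buys its demand, and the leftover $(\frac34,\frac45)$ is shared among the three agents in the ratio $16:16:5$.
\end{example}

\section{Cake Cutting}

The resource is now the interval $[0,1]$, and prices are given by an integrable density. The demand $D_i$ of agent $i$ is a finite union of intervals of positive length. As usual, pieces that differ in finitely many points are identified.

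\begin{theorem}\label{thm:cake}
Every cake cutting instance with such demands has a CAEI, and in fact a CEEI. If the endpoints of the demands are rational, one can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
The endpoints of the demands cut the cake into segments $I_1,\ldots,I_m$. Treat each segment as a divisible good, with $v_{i,j}=1$ if $I_j\subseteq D_i$ and $v_{i,j}=0$ otherwise, and let $(x,\pi)$ be given by Theorem~\ref{thm:divisible}. Put the density $\pi_j/|I_j|$ on $I_j$, and cut $I_j$ into consecutive pieces of lengths $x_{1,j}|I_j|,\ldots,x_{n,j}|I_j|$, one for each agent.

The whole cake is allocated, and agent $i$ pays $\pi\cdot x_i=1$. Its demand costs $\pi\cdot v_i$. If this is at most $1$, then $x_i\ge v_i$, so the agent receives every segment of $D_i$ in full.
\end{proof}

\section{Multiple Discrete Goods}

Here item $j\in\{1,\ldots,m\}$ comes in $Q_j\ge1$ indivisible copies, which must all have the same price. Agent $i$ demands one copy of each item in a set $D_i$. A bundle is recorded by its number of copies of each item.

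\begin{theorem}\label{thm:discrete}
An instance with single minded agents and discrete goods has a CAEI if and only if, for every item $j$, at most $Q_j$ agents have $D_i=\{j\}$. When this condition holds, a CAEI can be computed in polynomial time.
\end{theorem}

\begin{proof}
In a CAEI someone holds a copy of item $j$, so its price is at most $1$. Every agent with $D_i=\{j\}$ must then receive a copy, so the condition is necessary.

Conversely, assume the condition and apply Lemma~\ref{lem:sweep} to the indicator vectors $v_i$ of the sets $D_i$. By (c), each item is either \emph{expensive} ($p_j=1$) or \emph{cheap} ($p_j=0$), and $S$ consists of the agents who want only cheap items. By (b), the number $K=p\cdot Q$ of expensive copies satisfies
\[
K\le n-|S|\qquad\text{and}\qquad K<n .
\]
Raise the price of each cheap item to $\epsilon=1/\sum_jQ_j$, so that all cheap copies together cost at most $1$. An agent outside $S$ can now afford its demand only if that demand is a single expensive item. Let $T$ be the set of these agents, and allocate as follows.
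\begin{enumerate}
\item Give every agent in $S\cup T$ its demand. There are enough cheap copies for $S$ by (a), and enough expensive copies for $T$ by assumption.
\item Give the other $K-|T|$ expensive copies to distinct agents outside $S\cup T$. There are $n-|S|-|T|\ge K-|T|$ such agents.
\item Give all remaining cheap copies to an agent who holds no expensive copy. One exists because $K<n$.
\end{enumerate}
Everything is allocated, and every agent who can afford its demand is served in Step 1. Each bundle is either a single expensive copy or consists only of cheap copies, so it costs at most $1$. This is a CAEI. Fewer than $n$ copies are handled individually in Step 2, so the running time is polynomial even with the $Q_j$ in binary.
\end{proof}

\begin{example}
Take the five-agent instance of~\cite{BLM16}, with $Q=(2,4,2,3,2)$ and demands $\{1\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3,4\}$, $\{2,3,4,5\}$. Only item $1$ becomes expensive, so $S=\{4,5\}$, $T=\{1\}$ and $\epsilon=1/13$. Agents $1$, $4$ and $5$ receive their demands, agent $2$ takes the other copy of item $1$, and agent $3$ takes the rest.
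\end{example}

\section{Discussion}

In all three models, the proof rests on the fact that a price rises only while demand exceeds supply, so the cost of the supply cannot outgrow the agents' money. The models differ only in how the leftovers are handed out.

The outcome depends on the order of the goods, and we make no claim about its social welfare, which is NP-hard to maximize over CAEI solutions~\cite{BLM16}. The argument for discrete goods also needs each agent to want at most one copy of each item, since otherwise the thresholds need not be integers. It would be interesting to know whether a variant of \textsc{Sweep} can handle demands for several copies.

\end{document}
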